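# On the Very Weak Interference Regime of the Gaussian Interference Channel: A Cramér Theorem for the Less Noisy Order

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Farsani defined very weak interference for the two-user Interference Channel (IC) by two inequalities that must hold for all input distributions, and evaluated them on the Gaussian IC for Gaussian inputs only. We ask which interfering distributions actually satisfy them. With average power constraints and nonzero cross gains, only Gaussian ones do. This follows from an extension of Cramér's theorem: an additive noise channel on $\mathbb R^d$ that is less noisy than a Gaussian channel, even up to a constant factor, has Gaussian noise. Next, we consider peak constraints. A bounded interferer then preserves the ordering up to a critical input amplitude. For cross gains bounded away from one and a small normalized interferer, this amplitude is determined to first order by the nearest complex zero of the interferer's moment generating function. For such gains, we obtain the asymptotically exact very weak regime of the peak-limited Gaussian IC at large interference-to-noise ratios. In the symmetric case its boundary is $\mathrm{SNR}\sim(2/\pi^2)\mathrm{INR}^3$, whereas Gaussian inputs suggest $\mathrm{SNR}\sim\mathrm{INR}^2$.**

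## I. INTRODUCTION

A basic question about the two-user Interference Channel (IC) is how weak the interference must be before decoding it becomes useless. For the Gaussian IC, treating interference as noise achieves the sum capacity in the noisy interference regime of [2, 3, 4], which was recently enlarged in [5]. For general channels, Farsani [1] introduced the *very weak interference* regime and showed that there the Han-Kobayashi (HK) scheme has no sum-rate advantage over treating interference as noise. This class was also studied in [6]; see [7] for recent results on weakly coupled finite-alphabet channels.

The definition requires each direct link to be less noisy [8] than the corresponding cross link, whatever the distribution of the other input. In [1] it is evaluated on the Gaussian IC with Gaussian inputs, with a warning that the outcome is not equivalent to the definition. This suggests the following question: *for which interfering distributions is the direct link of a Gaussian IC less noisy than the cross link?*

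We first answer it under average power constraints. Theorem 1 shows that only Gaussian noise can be less noisy than Gaussian noise, with no assumption on densities or moments. For the more restrictive order of degradation this is classical. Degradation between location families amounts to adding independent noise (Boll's theorem, see [10]), and independent summands of a Gaussian variable are Gaussian by Cramér's theorem [9]. We also show that the statement fails for the more capable order, so it is settled for all three standard orders.

We then turn to peak constraints. Theorem 2 locates, asymptotically, the input amplitude at which a bounded interferer destroys the ordering. Theorem 3 deduces the asymptotic boundary of the very weak regime. These results concern the regime itself and the HK sum-rate in it. We make no claim about the sum capacity of the peak-limited IC.

The closest work on the less noisy order is that of Makur and Polyanskiy [11]. We use their $\chi^2$ criterion; their results on additive noise mainly concern finite groups. Abbe and Zheng [12] used Hermite perturbations to show that non-Gaussian inputs can help in Gaussian networks. Nam and Lee [13] proved positivity of the secrecy capacity for Gaussian wiretap channels with quantized outputs, which is similar in spirit to our Corollary 2. Zero-free regions are a known measure of closeness to Gaussianity in central limit theorems [14]. To our knowledge, Theorems 1–3 are new.

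Section II fixes the model, and Section III contains the results and proofs.

## II. CHANNEL MODEL

Logarithms are natural. We write $Z$ for a standard Gaussian variable and $\varphi_v$ for the $\mathcal N(0,v)$ density. Noises are independent of inputs and auxiliary variables.

Complex arguments are written $z=s+it$. We put $M_N(z)=\mathbb E\,e^{z\cdot N}$ for a random vector $N$, and $M_g(z)=\int e^{z\cdot x}dg(x)$ for a measure $g$. A vector $N$ is *sub-Gaussian* if $\Pr(|N|\ge r)\le Ce^{-cr^2}$ for some $C,c>0$. In that case $M_N$ is entire of order at most two. Degenerate Gaussian laws count as Gaussian.

*The Gaussian IC:* The outputs are

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{1}$$

with $Z_1,Z_2$ standard Gaussian. The inputs obey either average power constraints $\mathbb EX_i^2\le P_i$ or peak constraints $|X_i|\le A_i$, where $P_i,A_i>0$.

***Definition*** [1]: *The IC has very weak interference if*

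$$I(W_1;Y_2|X_2)\le I(W_1;Y_1),\qquad I(W_2;Y_1|X_1)\le I(W_2;Y_2) \tag{2}$$

*for all distributions $P_{W_1X_1}P_{W_2X_2}$ that meet the input constraints.*

The evaluation with Gaussian inputs in [1] gives

$$b^2(1+a^2P_2)\le1,\qquad a^2(1+b^2P_1)\le1. \tag{3}$$

This set contains the noisy interference regime

$$|b|(1+a^2P_2)+|a|(1+b^2P_1)\le1. \tag{4}$$

For $b\neq0$, the first inequality in (2) compares two additive noise channels with input $X_1$. Their noises are $aX_2+Z_1$ and $Z_2/b$.

## III. MAIN RESULTS

### III.A) Average Power Constraints

We begin with a quadratic form of the less noisy order. Let $N$ have a positive bounded density $f_N$ on $\mathbb R^d$. For a complex measure $g$ and a nonzero $\sigma$-finite positive measure $\mu$, define

$$\chi_N(g|\mu)=\int\frac{|g*f_N|^2}{\mu*f_N}\,dy .$$

We study the comparison

$$I(W;X+\tilde N)\le K\,I(W;X+N), \tag{5}$$

where $K\ge1$ is a constant.

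***Lemma 1)*** *Let $N,\tilde N$ have positive bounded densities, and let $\mathcal X\subseteq\mathbb R^d$ be closed.*

*(a) If (5) holds for all binary $W$ and all $X\in\mathcal X$, then $\chi_{\tilde N}(g|\mu)\le K\chi_N(g|\mu)$ for all $g,\mu$ supported on $\mathcal X$.*

*(b) If $\chi_{\tilde N}(g|\mu)\le\chi_N(g|\mu)$ for all probability measures $g,\mu$ on $\mathcal X$, then (5) holds with $K=1$ for all $W$ and all $X\in\mathcal X$.*

*Proof of Lemma 1)* By [11, Th. 1], one Markov kernel is less noisy than another exactly when its output $\chi^2$-divergence is at least as large for every pair of input laws. For probability measures, $\chi_N-1$ is that divergence. This gives (b).

For (a), first let $\mu$ be a probability measure and $g=u\mu$, with $u$ real, bounded and of mean zero. Take $W=\pm1$ equiprobable and, given $W$, let $X$ have law $(1+\epsilon Wu)\mu$. Then

$$I(W;X+N)=\tfrac12\epsilon^2\chi_N(g|\mu)+O(\epsilon^4),$$

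and likewise for $\tilde N$. This proves the inequality for such $g$. Adding a real constant $c$ to $u$ adds $c^2$ to both forms, which is harmless since $K\ge1$. Both forms are additive over real and imaginary parts and homogeneous in $\mu$. The inequality therefore holds whenever $\mu$ is finite and $dg/d\mu$ is bounded.

In general, apply it to $\mu_j+\epsilon|g|$, where $\mu_j\uparrow\mu$ are finite. Let $j\to\infty$ by dominated convergence, and then $\epsilon\downarrow0$ by monotone convergence. ∎

***Theorem 1)*** *Let $N$ be an arbitrary random vector in $\mathbb R^d$, let $\tilde N$ be sub-Gaussian, and fix $P>0$ and $K\geq 1$. Assume that (5) holds for all binary $W$ and all bounded $X$ with $\mathbb E|X|^2\le P$. Then $N$ is sub-Gaussian and*

$$\frac{|M_{\tilde N}(z)|^2}{M_{\tilde N}(2s)}\le K\,\frac{|M_N(z)|^2}{M_N(2s)}\qquad\text{for all } z=s+it\in\mathbb C^d. \tag{6}$$

*If $\tilde N$ is Gaussian, then $N$ is Gaussian and $\operatorname{Cov}N\preceq\operatorname{Cov}\tilde N$.*

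*Proof of Theorem 1)*

*Step 1: Removing the constraints.* Let $W$ be binary and $|X|\le c$. Choose $x_0$ with $|x_0|=r$ large. Let $S$ be an independent Bernoulli variable of mean $\epsilon=P/(r+c)^2$. The input $X'=S(X+x_0)$ is admissible, and

$$\begin{aligned}
I(W;X'+N)&\le I(W;X'+N,S)=\epsilon I(W;X+N),\\
I(W;X'+\tilde N)&\ge \epsilon I(W;X+\tilde N)-H(S|X'+\tilde N).
\end{aligned}$$

A threshold test recovers $S$ from $X'+\tilde N$ with error probability at most $\Pr(|\tilde N|\ge r/2-c)$. By Fano's inequality, $H(S|X'+\tilde N)=o(\epsilon)$ as $r\to\infty$. Hence (5) holds for every bounded $X$. It extends to every $X$ by truncation, because mutual information with a binary variable is continuous in total variation.

Applying (5) to $X+Z_0$, with $Z_0$ an independent standard Gaussian vector, we may add $Z_0$ to both noises. This preserves sub-Gaussianity in both directions and multiplies the two sides of (6) by the same factor. In Steps 2 and 3 we may thus use Lemma 1(a) with $\mathcal X=\mathbb R^d$.

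*Step 2: Tails.* Let $g$ be the unit mass at the origin, and let $\mu$ be Lebesgue measure on $\{|x|\ge2r\}$. Then $\mu*f_N(y)=\Pr(|y-N|\ge2r)$. This is at least $\Pr(|N|\ge5r)$ when $|y|\le3r$, and at least $\Pr(|N|\le r)$ otherwise. Also, $\mu*f_{\tilde N}(y)\le\Pr(|\tilde N|\ge r)$ when $|y|\le r$. For large $r$ we obtain

$$\frac{\int_{|y|\le1}f_{\tilde N}^2}{\Pr(|\tilde N|\ge r)}\le\chi_{\tilde N}(g|\mu)\le K\chi_N(g|\mu)\le\frac{K\|f_N\|_\infty}{\Pr(|N|\ge5r)} .$$

So $N$ is sub-Gaussian.

*Step 3: Complex frequencies.* Let $\beta$ be the indicator of the unit cube. Take $d\mu=e^{-2s\cdot x}dx$ and $dg=e^{-z\cdot x}\beta(x/L)dx$. Then

$$\mu*f_N(y)=e^{-2s\cdot y}M_N(2s),\qquad g*f_N(y)=e^{-z\cdot y}\,\mathbb E\big[e^{z\cdot N}\beta((y-N)/L)\big].$$

As $L\to\infty$,

$$L^{-d}\chi_N(g|\mu)=\frac{\big\|\mathbb E[e^{z\cdot N}\beta(\cdot-N/L)]\big\|_2^2}{M_N(2s)}\longrightarrow\frac{|M_N(z)|^2}{M_N(2s)},$$

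by Minkowski's inequality, continuity of translation in $L^2$, and dominated convergence. The same limit holds for $\tilde N$, and (6) follows.

*Step 4: The Gaussian case.* If $\tilde N$ is Gaussian, (6) shows that $M_N$ has no zeros. We finish as in the classical proof of Cramér's theorem. For each $\theta\in\mathbb R^d$, the function $\zeta\mapsto M_N(\zeta\theta)$ is entire, zero-free and of order at most two. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. Thus every $\theta\cdot N$ is Gaussian, and so is $N$. Setting $s=0$ in (6) and letting $t\to\infty$ along rays gives the covariance inequality. ∎

***Corollary 1)*** *Consider the IC (1) with $ab\ne0$ and average power constraints, and fix the law of $X_2$. The first inequality in (2) holds for all admissible $(W_1,X_1)$ if and only if $X_2$ is Gaussian and $b^2(1+a^2\operatorname{Var}X_2)\le1$. In particular, no such channel has very weak interference.*

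*Proof of Corollary 1)* If the inequality holds, Theorem 1 shows that $aX_2+Z_1$ is Gaussian with variance at most $1/b^2$. Dividing characteristic functions shows that $X_2$ is Gaussian. Conversely, for such $X_2$ the cross link is a degraded version of the direct link. ∎

***Corollary 2)*** *Consider a memoryless wiretap channel whose legitimate receiver observes $X+\tilde N$ with $\tilde N$ Gaussian, and whose eavesdropper observes $X+N$. If $N$ is not Gaussian, the secrecy capacity is positive at every positive average power, however small $N$ is and however large $\operatorname{Cov}\tilde N$ is.*

*Proof of Corollary 2)* Theorem 1, applied at half the available power, gives a binary $W$ and a bounded $X$ with $I(W;X+\tilde N)-I(W;X+N)>0$. This difference is an achievable secrecy rate [15, 16]. ∎

***Remarks 1:***

1. Although (4) implies (3), it does not imply (2) when $ab\ne0$.
2. Theorem 1 also restricts non-Gaussian channels. Take $a=0$ in (1), and give $Z_1,Z_2$ a common sub-Gaussian law that is not Gaussian. By Hadamard's theorem its moment generating function has a zero $z_0$. If (2) holds with $b\neq 0$ under average power constraints, then (6) makes $z_0/b$ a zero as well. So (2) holds for at most countably many gains $b$.

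The strong interference condition in [1] is of the *more capable* type, in which $W=X$. Theorem 1 does not extend to that order.

***Proposition 1)*** *If $N$ is equiprobable on $\{0,1/4\}$, then $I(X;X+Z)\le I(X;X+N)$ for every real random variable $X$.*

*Proof of Proposition 1)* The right side is infinite unless $X$ is discrete with finite entropy. Assume this, and let $q$ be the mass function of $X$. Put $\theta=1/4$ and

$$\mathcal H(q_1,\dots,q_k)=\sum_i q_i\log\frac{q_1+\dots+q_k}{q_i}.$$

This function is nondecreasing in each argument, so

$$\mathcal H(q_1,q_2,q_3)=\mathcal H(q_1,q_2)+\mathcal H(q_1+q_2,q_3)\ge\mathcal H(q_1,q_2)+\mathcal H(q_2,q_3).$$

Let $S=X+\theta J$, with $J$ independent and uniform on $\{-1,0,1\}$. Then

$$H(X|S)=\tfrac13\sum_x\mathcal H\big(q(x-\theta),q(x),q(x+\theta)\big)\ge\tfrac23\sum_x\mathcal H\big(q(x),q(x+\theta)\big)=\tfrac43H(X|X+N).$$

Given $S$, the three possible densities of $X+Z$ have a common part of mass $\Pr(|Z|\ge\theta)>3/4$. An output drawn from this part says nothing further about $X$. Revealing $S$, and whether the common part was used, gives

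$$H(X|X+Z)\ge\tfrac34H(X|S)\ge H(X|X+N).$$

∎

### III.B) Peak Constraints

The inputs used in Theorem 1 have large peaks. We now determine how large they must be. In (1), put

$$X=bX_1,\qquad V=abX_2,\qquad\tau=b^2. \tag{7}$$

The first inequality in (2) becomes

$$I(W;X+Z)\le I(W;X+N),\qquad N=V+\sqrt\tau Z. \tag{8}$$

Let $0<\tau<1$ and $\kappa=1-\tau$. Let $V$ be bounded, nonconstant and independent of $Z$, and define

$$\delta=\|V\|_\infty,\qquad\rho=\min\{|z|:M_V(z)=0\}.$$

Hadamard's theorem shows that a zero exists. Since $\operatorname{Re}M_V(z)=\mathbb E[e^{sV}\cos tV]>0$ for $|t|\delta<\pi/2$, we have

$$\rho\ge\frac{\pi}{2\delta}, \tag{9}$$

with equality when $V=\pm\delta$ equiprobably.

***Theorem 2)***

*(a) If $A\ge\sqrt{2\kappa}\,\rho+5\delta+3$, then (8) fails for some binary $W$ and some $X$ with $|X|\le A$.*

*(b) For all $\varepsilon,\tau_0\in(0,1)$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$, $\tau\le\tau_0$ and $A\le(1-\varepsilon)\sqrt{2\kappa}\,\rho$, then (8) holds for all $(W,X)$ with $|X|\le A$.*

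*Thus the critical amplitude is $(1+o(1))\sqrt{2(1-\tau)}\,\rho$ as $\delta\to0$, uniformly in the law of $V$ and in $\tau\le\tau_0$.*

*Proof of Theorem 2(a))* We use a truncated exponential that $V$ annihilates except near its endpoints, and we place the reference measure at those endpoints.

Let $z_0=s+it$ be a zero of $M_V$ with $|z_0|=\rho$. Put $B=\sqrt{2\kappa}\rho+3\delta+3$ and

$$dg_0=e^{-z_0x}\,1\{|x|\le B\}\,dx,\qquad d\mu=e^{-2sx}\,1\{||x|-B|\le2\delta\}\,dx .$$

The density

$$g_0*P_V(w)=e^{-z_0w}\,\mathbb E\big[e^{z_0V}1\{|w-V|\le B\}\big]$$

vanishes unless $||w|-B|\le\delta$. On that set its squared modulus is at most $e^{-2sw}M_V(2s)=\mu*P_V(w)$. Hence $\int|g_0*P_V|^2/(\mu*P_V)\le4\delta$. For any complex measure $\nu$ on $[-\delta,\delta]$, the Cauchy-Schwarz inequality inside the convolution now gives

$$\chi_N(g_0*\nu|\mu)\le4\delta\int\frac{|\nu*\varphi_\tau|^2}{\varphi_\tau}. \tag{10}$$

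The functions $\nu*\varphi_\tau$ are dense in $L^2(1/\varphi_\tau)$. Indeed, if $h$ is orthogonal to them, then the entire function $h*\varphi_\tau$ vanishes on an interval, so $h=0$. Put $\zeta=\tau\bar z_0$, and choose $\nu_j$ with $\nu_j*\varphi_\tau\to\varphi_\tau(\cdot-\zeta)$ in this space, and hence in $L^1$. The squared norm of the limit is $e^{|\zeta|^2/\tau}=e^{\tau\rho^2}$. Moreover, $g_0*\nu_j*\varphi_1$ converges pointwise to

$$G(y)=\int_{-B}^Be^{-z_0x}\varphi_1(y-\zeta-x)\,dx=e^{-z_0(y-\zeta)+z_0^2/2}\int_{-B}^B\varphi_1(x-c)\,dx,$$

where $c=y-\zeta-z_0$.

Suppose that (8) holds for all binary $W$ and all $|X|\le A$. The measures $\mu$ and $g_0*\nu_j$ are supported on $[-A,A]$. Lemma 1(a), (10) and Fatou's lemma yield

$$\int\frac{|G|^2}{\mu*\varphi_1}\le4\delta e^{\tau\rho^2}. \tag{11}$$

Consider $|y-2s|\le1$. Then $c=(y-2s)+\kappa\bar z_0$, so $|\operatorname{Re}c|+|\operatorname{Im}c|\le1+\sqrt2\,\kappa\rho\le B-2$. Using $\Pr(|Z|\ge x)\le e^{-x^2/2}$,

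$$\Big|1-\int_{-B}^B\varphi_1(x-c)\,dx\Big|\le\exp\frac{(\operatorname{Im}c)^2-(B-|\operatorname{Re}c|)^2}{2}\le e^{-2}.$$

On this interval we therefore have

$$\begin{aligned}
|G(y)|^2&\ge\tfrac12\exp\big(-2sy+2\tau\rho^2+s^2-t^2\big),\\
\mu*\varphi_1(y)&\le\exp\big(-2sy+2s^2-\tfrac12(B-2\delta-1)^2\big),
\end{aligned}$$

where the second line follows by completing the square. Substitution in (11) gives

$$(B-2\delta-1)^2\le2\kappa\rho^2+2\log(4\delta).$$

The left side is at least $2\kappa\rho^2+(\delta+2)^2\geq 2\kappa\rho^2+8\delta$, a contradiction. ∎

Part (b) needs three lemmas. Fix $\varepsilon$ and $\tau_0$, and put

$$\eta=\varepsilon/2,\qquad A=(1-\varepsilon)\sqrt{2\kappa}\,\rho,\qquad n_0=(1-\eta)^3\kappa\rho^2 .$$

Below, $o(\cdot)$ refers to $\delta\to0$ and is uniform in everything except $\varepsilon$ and $\tau_0$. By (9), $\rho\to\infty$ in this limit.

For an entire function $F(z)=\sum F_jz^j$, we use the Bargmann norm [17]

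$$\|F\|_v^2=\sum_j\frac{j!\,|F_j|^2}{v^j}=\frac v\pi\int_{\mathbb C}|F(z)|^2e^{-v|z|^2}ds\,dt .$$

We write $D$ for differentiation and $\psi_v=\psi*\varphi_v$. The first lemma is classical.

***Lemma 2)*** *For bounded real $\psi$,*

$$\operatorname{Var}\psi(x+\sqrt vZ)=\sum_{j\ge1}\frac{v^j}{j!}\big(D^j\psi_v(x)\big)^2. \tag{12}$$

*Consequently, if $F(0)=0$ and $\|F\|_v<\infty$, then*

$$|F(D)\psi_v(x)|^2\le\|F\|_v^2\operatorname{Var}\psi(x+\sqrt vZ). \tag{13}$$

*Proof of Lemma 2)* The inner product of $\psi(x+\sqrt vZ)$ with the $j$th monic Hermite polynomial is $v^{j/2}D^j\psi_v(x)$. So (12) is Parseval's identity, and (13) follows by Cauchy-Schwarz. ∎

The next lemma gives an approximate inverse of $M_V$.

***Lemma 3)*** *There is a real polynomial $p$ with $p(0)=1$ such that*

$$\sup_{|u|\le\delta}\|p(z)e^{uz}-1\|_\kappa=o(1), \tag{14}$$

*and such that $\Phi(z)=(1-p(z)M_V(z))/z$ satisfies, on all of $\mathbb C$,*

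$$|\Phi(z)|^2\le\exp\big((1-\eta)\kappa|z|^2-n_0+o(|z|^2+\rho^2)\big). \tag{15}$$

*Proof of Lemma 3)* Put $r=(1-\eta)\rho$, $\kappa'=(1-\eta)\kappa$ and $\gamma=2\delta/\eta$, so that $n_0=\kappa'r^2$. The function $\delta\rho-\log|M_V|$ is nonnegative and harmonic on $|z|<\rho$, and equals $\delta\rho$ at the origin. Harnack's inequality gives $|1/M_V(z)|\le e^{\gamma|z|}$ for $|z|\le r$. The Taylor coefficients $c_j$ of $1/M_V$ thus satisfy

$$|c_j|\le e^{\gamma x}x^{-j}\qquad(0<x\le r). \tag{16}$$

Let $n=\lfloor n_0\rfloor$ and $p(z)=\sum_{j\le n}c_jz^j$.

Taking $x=\min(r,1/\gamma)$ in (16) shows that $c_j=o(1)$ for each fixed $j\ge1$. Taking $x=\sqrt{j/\kappa'}$ shows that, for small $\delta$ and $1\le j\le n$,

$$j!\,c_j^2/\kappa'^{\,j}\le e^{\sqrt j}\,j!/j^j .$$

The right side is summable, so $\|p-1\|_{\kappa'}=o(1)$. The two expressions for the norm give

$$\|(p-1)e^{uz}\|_\kappa^2\le\frac{e^{\delta^2/(\eta\kappa)}}{1-\eta}\|p-1\|_{\kappa'}^2,\qquad\|e^{uz}-1\|_\kappa^2=e^{u^2/\kappa}-1 .$$

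This proves (14).

For $|z|\ge r$, (16) with $x=r$ gives

$$|1-p(z)M_V(z)|\le(n+2)\,e^{\gamma r+\delta|z|}(|z|/r)^{n+1}.$$

The function $1-pM_V$ vanishes to order at least $n+1$ at the origin. By the maximum principle, the same bound holds for $|z|\le r$ with $\delta r$ in place of $\delta|z|$. Finally,

$$(|z|/r)^{2n}e^{-\kappa'|z|^2}\le(n/n_0)^ne^{-n}\le e^{-n}.$$

These bounds prove (15). ∎

The last lemma shows that dividing by $M_V$ costs little, even near its zeros.

***Lemma 4)*** *If $\mu$ is a probability measure and $g$ a finite signed measure on $[-A,A]$, then*

$$|M_g(z)|^2\le\chi_N(g|\mu)\,M_\mu(2s)\exp\big(\tau|z|^2+o(|z|^2+\rho^2)\big). \tag{17}$$

*Proof of Lemma 4)* We may assume $0<\chi_N(g|\mu)<\infty$. Cauchy-Schwarz applied to $\int e^{zy}(g*f_N)(y)\,dy$ gives

$$|M_g(z)M_V(z)|^2\le\chi_N(g|\mu)\,M_\mu(2s)\,e^{\tau|z|^2+2\delta|z|}. \tag{18}$$

Fix $z$ and put $\ell=|z|+\rho$. Let $\mathcal D$ be the disc with center $z$ and radius $\sqrt\delta\,\ell$. For $\delta\le1$ it lies in the disc $\mathcal D_0$ with center $0$ and radius $2\ell$.

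On $\mathcal D_0$, the subharmonic function $\log|M_V|$ has nonnegative mean and is at most $2\delta\ell$. Its negative part therefore has integral at most $8\pi\delta\ell^3$. So the mean of $-\log|M_V|$ over $\mathcal D$ is at most $8\ell=o(\ell^2)$.

The function $\log M_\mu(2s)$ is $2A$-Lipschitz, and $A\le\sqrt2\,\ell$. The logarithm of the right side of (18) thus varies by $o(\ell^2)$ on $\mathcal D$. Bounding $\log|M_g(z)|$ by its mean over $\mathcal D$ gives (17). ∎

*Proof of Theorem 2(b))* We replace each statistic of the Gaussian output by a statistic of the other output that has the same conditional mean and no larger second moment.

Fix a probability measure $\mu$ on $[-A,A]$ and let $X\sim\mu$. Fix a real, smooth, compactly supported $\psi$, and put

$$\omega=\mathbb E\operatorname{Var}\big(\psi(X+Z)\,|\,X\big).$$

By the law of total variance,

$$\int\operatorname{Var}\psi(y+\sqrt uZ)\,(\mu*\varphi_{1-u})(y)\,dy\le\omega\qquad(0<u<1). \tag{19}$$

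Let $\mathcal G$ be the space of finite signed measures $g$ on $[-A,A]$ with $\chi_N(g|\mu)<\infty$. Our first approximation is the bounded statistic $p(D)\psi_\kappa$. Its bias is described by the linear functional

$$\Lambda(g)=\int\big(\psi_1(x)-\mathbb E\,p(D)\psi_1(x+V)\big)\,dg(x).$$

*Step 1: The bias is small.* Put $\sigma=\eta\kappa/2$ and $v=1-\sigma$. For $g\in\mathcal G$, define

$$k(y)=\frac1{2\pi}\int_{\mathbb R}\Phi(z)M_g(z)\,e^{vz^2/2-zy}\,dt,\qquad z=s+it. \tag{20}$$

The entire function $\Phi M_g$ grows at most polynomially in vertical strips, so $k$ does not depend on $s$. We have

$$\Lambda(g)=\int D\psi_\sigma(y)\,k(y)\,dy. \tag{21}$$

To check this, write $\psi_1=\psi_\sigma*\varphi_v$ and expand $\psi_\sigma$ as a Fourier integral. For a component $e^{zy}$ with $z=it$, both sides equal $z\Phi(z)M_g(z)e^{vz^2/2}$.

Note that $(1-\eta)\kappa+\tau=v-\sigma$. By (15) and (17), for small $\delta$ the squared modulus of the integrand in (20) is at most

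$$\chi_N(g|\mu)\,M_\mu(2s)\exp\big(-2sy+2vs^2-\tfrac\sigma2|z|^2-n_0+o(\rho^2)\big).$$

Choose $s=y/(2v)$. Then

$$M_\mu(2s)e^{-2sy+2vs^2}=\int e^{-(y-x)^2/(2v)}e^{x^2/(2v)}d\mu(x)\le\sqrt{2\pi}\,e^{A^2/(2v)}(\mu*\varphi_v)(y).$$

The factor $e^{-\sigma|z|^2/2}$ makes the integrals over $t$ and $y$ uniformly bounded. Hence

$$\int\frac{|k|^2}{\mu*\varphi_v}\le\chi_N(g|\mu)\exp\Big(\frac{A^2}{2v}-n_0+o(\rho^2)\Big)\stackrel{(a)}{=}o(1)\,\chi_N(g|\mu),$$

where (a) holds because $v\ge1-\eta$ and $(1-\varepsilon)^2<(1-\eta)^4$. By (12) and (19), $\int(D\psi_\sigma)^2(\mu*\varphi_v)\le\omega/\sigma$. Cauchy-Schwarz in (21) now gives

$$|\Lambda(g)|^2\le o(1)\,\omega\,\chi_N(g|\mu). \tag{22}$$

*Step 2: Removing the bias.* Let $T=X+V+\sqrt\tau Z$. The ratio $(g*f_N)/(\mu*f_N)$ has squared norm $\chi_N(g|\mu)$ in $L^2(P_T)$. By (22) and the Riesz representation theorem, there is a function $\xi$ with

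$$\mathbb E\,\xi(T)^2\le o(1)\,\omega,\qquad\int\xi\,(g*f_N)=\Lambda(g)\quad(g\in\mathcal G).$$

The statistic $\tilde\psi=p(D)\psi_\kappa+\xi$ then satisfies

$$\int\tilde\psi\,(g*f_N)=\int\psi_1\,dg=\int\psi\,(g*\varphi_1)\qquad(g\in\mathcal G). \tag{23}$$

Taking $g=u\mu$ with $u$ bounded shows that $\mathbb E[\tilde\psi(T)|X]=\psi_1(X)$.

*Step 3: The second moment.* With $T_0=X+\sqrt\tau Z$, write

$$\tilde\psi(T)-\psi_1(X)=\big[\psi_\kappa(T_0)-\psi_1(X)\big]+\big[p(D)\psi_\kappa(T_0+V)-\psi_\kappa(T_0)\big]+\xi(T).$$

By (12), the first bracket has second moment

$$\mathbb E\sum_{j\ge1}\frac{\tau^j}{j!}\big(D^j\psi_1(X)\big)^2\le\tau\omega .$$

Since $\psi_\kappa$ is entire, the second bracket equals $F(D)\psi_\kappa(T_0)$ with $F(z)=p(z)e^{Vz}-1$. By (13), (14) and (19), its second moment is $o(1)\,\omega$. For small $\delta$, the triangle inequality gives

$$\mathbb E\big(\tilde\psi(T)-\psi_1(X)\big)^2\le\big(\sqrt{\tau_0}+o(1)\big)^2\omega\le\omega .$$

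Therefore

$$\mathbb E\,\tilde\psi(T)^2\le\mathbb E\,\psi_1(X)^2+\omega=\mathbb E\,\psi(X+Z)^2.$$

Together with (23) and Cauchy-Schwarz, this yields

$$\Big(\int\psi\,(g*\varphi_1)\Big)^2\le\chi_N(g|\mu)\int\psi^2\,(\mu*\varphi_1).$$

Taking the supremum over $\psi$ gives $\chi_Z(g|\mu)\le\chi_N(g|\mu)$ for $g\in\mathcal G$. The inequality is trivial for other $g$. The required smallness of $\delta$ depends only on $\varepsilon$ and $\tau_0$, so Lemma 1(b) completes the proof. ∎

We can now locate the very weak regime of the peak-limited channel.

***Theorem 3)*** *For all $\varepsilon,c_0\in(0,1)$ there is $A_0$ with the following property. Consider the IC (1) with $|X_i|\le A_i$, where $0<|a|,|b|\le c_0$ and $|b|A_1,|a|A_2\ge A_0$. Define*

$$\Gamma=|ab|A_1A_2\,\max\Big\{\frac{|a|}{\sqrt{1-a^2}},\frac{|b|}{\sqrt{1-b^2}}\Big\}.$$

*The channel has very weak interference if $\Gamma\le(1-\varepsilon)\pi/\sqrt2$. It does not if $\Gamma\ge(1+\varepsilon)\pi/\sqrt2$.*

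*Proof of Theorem 3)* By symmetry it suffices to treat the first inequality in (2). Use (7), and put $A=|b|A_1$ and $\Delta=|ab|A_2$. The admissible interferers are all $V$ with $\delta\le\Delta$. The corresponding term of $\Gamma$ is $\Gamma_1=A\Delta/\sqrt\kappa$.

Suppose that $\Gamma_1\le(1-\varepsilon)\pi/\sqrt2$. Then $\Delta\le\pi/(\sqrt2A_0)$, which is at most $\delta_0$ for large $A_0$. By (9), every admissible nonconstant $V$ satisfies $A\le(1-\varepsilon)\sqrt{2\kappa}\rho$. So Theorem 2(b) applies with $\tau_0=c_0^2$. For constant $V$, (8) holds by degradation.

Suppose that $\Gamma_1\ge(1+\varepsilon)\pi/\sqrt2$. Take $V=\pm\delta$ equiprobably, with $\delta=(1+\varepsilon)\pi\sqrt{\kappa/2}\,/A\le\Delta$. Then

$$\sqrt{2\kappa}\,\rho+5\delta+3=\frac A{1+\varepsilon}+5\delta+3\le A$$

for large $A_0$. By Theorem 2(a), (8) fails. ∎

***Remarks 2:***

1. In the symmetric channel, put $\mathrm{SNR}=A_1^2$ and $\mathrm{INR}=a^2A_1^2$. Then $\Gamma^2=\mathrm{INR}^3/(\mathrm{SNR}-\mathrm{INR})$. For $|a|\le c_0$ and $\mathrm{INR}\to\infty$, the boundary is thus $\mathrm{SNR}\sim(2/\pi^2)\mathrm{INR}^3$. With $P_i=A_i^2$, (3) gives $\mathrm{SNR}\sim\mathrm{INR}^2$ and (4) gives $\mathrm{SNR}\sim4\,\mathrm{INR}^3$. The peak-limited very weak regime therefore has the same exponent as the noisy regime.
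2. Peak constraints are preserved under conditioning on a time-sharing variable, so the argument of [1, Th. 2 and Cor. 1] applies. Under the sufficient condition of Theorem 3, the HK sum-rate over all peak-limited inputs equals $\sup_{P_{X_1}P_{X_2}}\big(I(X_1;Y_1)+I(X_2;Y_2)\big)$.
3. Theorem 2 also treats each interfering constellation separately. For equiprobable $m$-ary PAM with peak $\delta$, we have $\rho=\pi(m-1)/(m\delta)$. At equal small peaks, a dense constellation thus permits almost twice the input amplitude that a binary one permits.

## REFERENCES

[1] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv:1302.1837, 2013.

[2] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

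[4] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[6] S. Liu, C. Nair, and L. Xia, "Interference channels with very weak interference," *Proc. IEEE ISIT*, 2014, pp. 1031–1035.

[7] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

[8] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[9] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

[10] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.*, vol. 16, 1988.

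[11] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1609.06877.

[12] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] S.-H. Nam and S.-H. Lee, "Secrecy capacity of a Gaussian wiretap channel with ADCs is always positive," arXiv:2006.00191, 2020.

[14] M. Michelen and J. Sahasrabudhe, "Central limit theorems and the geometry of polynomials," arXiv:1908.09020, 2019.

[15] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[16] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.
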